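\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\sech}{sech}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\df}{\triangleq}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Lyap}{\mathcal{V}}
\newcommand{\Usr}{\mathfrak{U}_{\mathrm{SM}}}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}
\title{\Large On Compatible Solutions to the Average Cost HJB with Bounded
Near-Monotone Costs: A Short Proof of Optimality on the Line
and a Counterexample in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Arapostathis (arXiv:1309.6307) states that, for a nondegenerate
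controlled diffusion in $\RR^{d}$ with bounded near-monotone running cost,
the only compatible solution of the average cost HJB equation is the optimal
one. We show by an explicit example that this statement is false for every
$d\ge2$, and we give a short proof of it for $d=1$. For bounded near-monotone
costs in any dimension, we characterize both compatibility and optimality by
growth conditions on the solution.
\end{abstract}

\section{Introduction}

When the running cost is near-monotone, the Hamilton--Jacobi--Bellman (HJB)
equation of ergodic control can have many solutions, and one needs a way to
recognize the optimal one. Theorem~1.1 of \cite{Ara} proposes a test, called
compatibility. That theorem cannot be proved in its stated generality, because
it fails in dimension two and higher. In this paper we give a counterexample,
prove the full statement in dimension one, and determine what the test
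certifies in general. All three results come from one elementary lemma on
switching between two controls.

The model is the controlled diffusion in $\RR^{d}$ given by
\begin{equation}\label{E-sde}
\D X_{t}=b(X_{t},U_{t})\,\D t+\sigma(X_{t})\,\D W_{t}\,.
\end{equation}
Here $W$ is a standard Wiener process, and $U$ is a non-anticipative control
with values in a compact metric space $\Act$. The data satisfy the hypotheses
of \cite{Ara}, which are listed in Section~\ref{S-not}. For a running cost
$c\colon\RR^{d}\times\Act\to\RR_{+}$, put
\begin{equation*}
\varrho^{*}\df\inf_{U}\,\limsup_{t\to\infty}\,\frac1t\int_{0}^{t}
\Exp^{U}\bigl[c(X_{s},U_{s})\bigr]\,\D s\,,\qquad
M^{*}\df\liminf_{\abs{x}\to\infty}\,\min_{u\in\Act}\,c(x,u)\,.
\end{equation*}
The cost is \emph{near-monotone} if $\varrho^{*}<M^{*}$. With
$a\df\frac12\sigma\sigma^{\mathsf T}$ and
$L^{u}f\df a^{ij}\partial_{ij}f+b(\cdot,u)\cdot\nabla f$, the HJB equation is
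\begin{equation}\label{E-HJB}
\min_{u\in\Act}\,\bigl[L^{u}V(x)+c(x,u)\bigr]=\varrho\,,\qquad x\in\RR^{d}\,.
\end{equation}

\subsection{Compatible solutions}

Let $\Usr$ be the set of stationary Markov controls, that is, of Borel maps
$v\colon\RR^{d}\to\Act$. We write $b_{v}$, $c_{v}$ and $L^{v}$ for the result
of substituting $u=v(x)$. A control $v$ is \emph{stable} if it makes
\eqref{E-sde} positive recurrent. In that case $\mu_{v}$ denotes the invariant
probability measure, and $\beta(v)\df\int c_{v}\,\D\mu_{v}$ is the average cost.

\begin{defn}
A \emph{solution pair} is a pair $(V,\varrho)\in\Cc^{2}(\RR^{d})\times[0,M^{*})$
satisfying \eqref{E-HJB}, with $V$ bounded below. A \emph{selector} of the pair
is a control $v\in\Usr$ attaining the minimum in \eqref{E-HJB}. Following
\cite{Ara}, the pair is \emph{compatible} if $\beta(v)=\varrho$ for some
selector $v$.
\end{defn}

Selectors are always stable (Lemma~\ref{L-drift}). The assertion of
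\cite[Theorem~1.1]{Ara} is that the following holds whenever $c$ is bounded and
near-monotone.
\begin{quote}
(A)\enspace There is exactly one compatible pair $(V,\varrho)$ with $V(0)=0$.
It satisfies $\varrho=\varrho^{*}$, and all of its selectors are optimal.
\end{quote}

\subsection{The main results}

\begin{thm}\label{T-false}
For every $d\ge2$ there is a model with $\Act=[0,1]$, smooth coefficients that
are globally Lipschitz in $x$, $a\ge I$, and a smooth, bounded, near-monotone
cost, for which \textup{(A)} fails. It has a solution pair $(V,\varrho)$ whose
unique selector $v$ satisfies $\beta(v)=\varrho>\varrho^{*}$.
\end{thm}

\begin{thm}\label{T-line}
If $d=1$ and $c$ is bounded and near-monotone, then \textup{(A)} holds.
\end{thm}

To describe the general case, let $\cS$ be the class of functions that are
bounded below and lie in $W^{2,p}_{\mathrm{loc}}(\RR^{d})$ for some $p>d$.
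Call $\Phi\in\cS$ a \emph{$\varrho$-barrier} for $w\in\Usr$ if
$L^{w}\Phi+c_{w}<\varrho$ a.e.\ outside some ball.

\begin{thm}\label{T-char}
Let $d\ge1$, let $c$ be bounded and near-monotone, and let $(V,\varrho)$ be a
solution pair with selector $v$.
\begin{itemize}
\item[(a)] The following are equivalent:
\begin{itemize}
\item[(i)] $\beta(v)=\varrho$;
\item[(ii)] $V-\Phi$ is bounded above for every $\varrho$-barrier $\Phi$
for $v$;
\item[(iii)] $\beta(w)\ge\varrho$ for every stable $w$ that agrees with $v$
outside some ball.
\end{itemize}
\item[(b)] We have $\varrho=\varrho^{*}$ if and only if $V-\Phi$ is bounded
above for every $\varrho$-barrier $\Phi$ for every $w\in\Usr$. With this
condition in place of compatibility, \textup{(A)} holds.
\end{itemize}
\end{thm}

Thus compatibility rules out improvements made on a bounded set, but not
improvements that change the control near infinity.

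Parts of Theorem~\ref{T-char} are not new. The implication
(i)$\Rightarrow$(iii) is in substance the first half of the argument in
\cite{Ara}, where it is obtained through discounted problems. According to
\cite{AMV}, optimality among controls fixed outside an interval was already
studied by Morton \cite{Morton}. Uniqueness of $V$ at the level $\varrho^{*}$
is in \cite[Section~3.6]{book}, and part (b) is a minimality property close to
the stochastic representation given there; see also \cite{Meyn} for discrete
time. Uniqueness of $\varrho$ is known under other hypotheses, such as blanket
recurrence on the line \cite{AMV}, or power-type Hamiltonians with suitable
coercive costs \cite{ABC}. We know of no earlier counterexample to (A).

Section~\ref{S-not} collects the hypotheses and the standard facts that we
quote. Section~\ref{S-main} contains the proofs and locates the error in
\cite{Ara}. Section~\ref{S-PIA} concerns policy iteration, and
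Section~\ref{S-concl} adds two comments on the hypotheses.

\section{Assumptions and Some Basic Facts}\label{S-not}

\subsection{Assumptions on the data}

The functions $b$, $\sigma$ and $c$ are continuous, and locally Lipschitz in
$x$ uniformly in $u$. The matrix $a(x)$ is positive definite for each $x$, and
$\abs{b(x,u)}+\lVert\sigma(x)\rVert\le\kappa(1+\abs{x})$ for some constant
$\kappa$. Except in the last example of Section~\ref{S-concl}, $c$ is bounded.
We write $B_{R}$ for the open ball of radius $R$ about the origin, and
$\Exp^{v}_{x}$ for expectation under $v$ with $X_{0}=x$.

\subsection{Markov controls}

We use the following standard facts.
\begin{itemize}
\item[(F1)] Under each $v\in\Usr$, equation \eqref{E-sde} has a unique
nonexplosive strong solution \cite{GK}. It spends zero time in Lebesgue null
sets, and It\^o's formula holds for functions in
$W^{2,p}_{\mathrm{loc}}(\RR^{d})$, $p>d$ \cite[Chapter~2]{Krylov}.
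\item[(F2)] Let $h$ be bounded and Borel. If $v$ is stable, then $\mu_{v}$ is
equivalent to Lebesgue measure, and
$\frac1t\Exp^{v}_{x}\int_{0}^{t}h(X_{s})\,\D s\to\int h\,\D\mu_{v}$ for
every $x$. If $v$ is not stable and $h$ has compact support, these averages
tend to $0$. See \cite[Chapter~4]{Khas} and \cite[Section~2.6]{book}.
\end{itemize}
By (F2), $\beta(v)\ge\varrho^{*}$ for every stable $v$. Selectors exist by the
measurable selection theorem. By (F1), changing a control on a null set has no
effect, so we take selectors to attain the minimum at every point.

\subsection{Existence of solutions}

The positive results also use two existence statements, which \cite{Ara}
likewise takes from \cite{book}. The counterexample uses neither.
\begin{itemize}
\item[(F3)] If $c$ is near-monotone, there is a solution pair
$(V^{*},\varrho^{*})$ with $V^{*}(0)=0$ \cite[Section~3.6.2]{book}.
\item[(F4)] If $w$ is stable and $\beta(w)<M^{*}$, there is $\Phi\in\cS$ with
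$L^{w}\Phi+c_{w}=\beta(w)$ a.e. This is the solution in
\cite[Lemma~3.7.8]{book}. Its stochastic representation shows that it is
bounded below, since $c_{w}>\beta(w)$ outside a ball.
\end{itemize}
Fact (F4) is needed only for Theorem~\ref{T-char}\,(a).

\section{Proofs of the Main Results}\label{S-main}

\subsection{Switching between two controls}

We begin with the usual Foster--Lyapunov estimate.

\begin{lem}\label{L-drift}
Let $v\in\Usr$ and $\gamma<M^{*}$. Let $f$ be continuous and bounded below, and
let $h\ge0$ be bounded and Borel. Suppose that under $v$, with $X_{0}=0$,
\begin{equation*}
f(X_{t})+\int_{0}^{t}(c_{v}+h-\gamma)(X_{s})\,\D s
\end{equation*}
is a local supermartingale. Then $v$ is stable and
$\beta(v)+\int h\,\D\mu_{v}\le\gamma$. In particular, this applies with $h=0$
if $f\in\cS$ and $L^{v}f+c_{v}\le\gamma$ a.e.
\end{lem}

\begin{IEEEproof}
Localization and bounded convergence give
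\begin{equation*}
\frac1t\,\Exp^{v}_{0}\int_{0}^{t}(c_{v}+h)(X_{s})\,\D s
\le\gamma+\frac{f(0)-\inf f}{t}\,.
\end{equation*}
If $v$ were not stable, then by (F2) the lower limit of the left side would be
at least $M^{*}>\gamma$. So $v$ is stable, and (F2) gives the inequality.
\end{IEEEproof}

Taking $f=V$ shows that every selector $v$ of a solution pair is stable, with
\begin{equation}\label{E-order}
\varrho^{*}\le\beta(v)\le\varrho\,.
\end{equation}

The next lemma is the main tool. It is a form of the classical principle that
the minimum of two supersolutions is a supersolution.

\begin{lem}\label{L-switch}
Let $(V,\varrho)$ be a solution pair with selector $v$, and let $w\in\Usr$ and
$\Phi\in\cS$. Suppose that $D\df\{\Phi<V\}$ is nonempty and that
$L^{w}\Phi+c_{w}<\varrho$ a.e.\ on $D$. Then the control $\bar v$, equal to $w$
on $D$ and to $v$ on $D^{c}$, is stable and satisfies $\beta(\bar v)<\varrho$.
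\end{lem}

\begin{IEEEproof}
The function $f\df\min\{V,\Phi\}=V-(V-\Phi)^{+}$ is bounded below. Under
$\bar v$, apply Tanaka's formula \cite[Theorem~VI.1.2]{RY} to the continuous
semimartingale $(V-\Phi)(X_{t})$. This gives
\begin{equation*}
\D f(X_{t})=\Ind_{D^{c}}(X_{t})\,\D V(X_{t})
+\Ind_{D}(X_{t})\,\D\Phi(X_{t})-\D\ell_{t}
\end{equation*}
with $\ell$ nondecreasing. The drift of the first two terms is
\begin{equation*}
\Ind_{D^{c}}L^{v}V+\Ind_{D}L^{w}\Phi\le\varrho-c_{\bar v}-h\quad\text{a.e.},
\qquad h\df\Ind_{D}\min\bigl\{1,(\varrho-L^{w}\Phi-c_{w})^{+}\bigr\}\,.
\end{equation*}
By Lemma~\ref{L-drift}, $\bar v$ is stable and
$\beta(\bar v)\le\varrho-\int h\,\D\mu_{\bar v}$. The integral is positive,
because $h>0$ a.e.\ on the nonempty open set $D$.
\end{IEEEproof}

\begin{rem}\label{R-barrier}
Suppose that $\Phi$ is a $\varrho$-barrier for $w$ and that $V-\Phi$ is
unbounded above. For a large constant $m$, the nonempty set $\{\Phi+m<V\}$
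misses the exceptional ball, so Lemma~\ref{L-switch} applies to $\Phi+m$.
Hence $\varrho^{*}<\varrho$. If $w=v$, then $\bar v=v$, and we obtain
$\beta(v)<\varrho$.
\end{rem}

\subsection{The counterexample}

The control will be a rotation. It has no effect on the radial function
$V=\abs{x}^{2}$, so the minimization in \eqref{E-HJB} sees no benefit in it.
Nevertheless it brings the process back from far away much faster.
Stabilization by rotation is a known effect \cite{BH,CDI}, and the use of
$\log\abs{x}$ with an angular correction follows Khasminskii's treatment of
linear systems \cite[Chapter~6]{Khas}.

\begin{IEEEproof}[Proof of Theorem~\ref{T-false}]
First let $d=2$. Take $\Act=[0,1]$ and
\begin{gather*}
\sigma(x)=\sqrt2\begin{pmatrix}1&0\\0&\sqrt{1+x_{1}^{2}}\end{pmatrix},\qquad
b(x,u)=-\begin{pmatrix}x_{1}\\0\end{pmatrix}-\frac{12\,x}{1+\abs{x}^{2}}
+10u\begin{pmatrix}-x_{2}\\x_{1}\end{pmatrix},\\
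c(x,u)=\frac{24\abs{x}^{2}}{1+\abs{x}^{2}}+u^{2}\,.
\end{gather*}
These data satisfy the assumptions of Section~\ref{S-not}, with $0\le c\le25$
and $M^{*}=24$. If $\theta$ is the polar angle, so that
$\partial_{\theta}=x_{1}\partial_{2}-x_{2}\partial_{1}$, then
\begin{equation*}
L^{u}=\mathcal A+\mathcal B+10u\,\partial_{\theta}\,,\qquad
\mathcal A\df x_{1}^{2}\,\partial_{22}-x_{1}\,\partial_{1}\,,\qquad
\mathcal B\df\Delta-\frac{12\,x\cdot\nabla}{1+\abs{x}^{2}}\,.
\end{equation*}

\emph{Step 1: a solution pair.}
Let $V(x)=\abs{x}^{2}$. Then $\mathcal AV=\partial_{\theta}V=0$ and
$\mathcal BV=4-24V/(1+V)$, so
\begin{equation*}
L^{u}V(x)+c(x,u)=4+u^{2}\,.
\end{equation*}
Thus $(V,4)$ is a solution pair, and its only selector is $v\equiv0$. By
\eqref{E-order} we have $\varrho^{*}\le4<M^{*}$, so $c$ is near-monotone.

\emph{Step 2: the pair is compatible.}
Using $V^{2}/(1+V)\ge V-1$ in the first line, we compute
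\begin{align*}
L^{0}(V^{2})&=16V+8x_{1}^{2}x_{2}^{2}-\frac{48V^{2}}{1+V}
\le48-32V+8x_{1}^{2}x_{2}^{2}\,,\\
L^{0}(x_{1}^{2}x_{2}^{2})&=2V+2x_{1}^{4}-2x_{1}^{2}x_{2}^{2}
-\frac{48x_{1}^{2}x_{2}^{2}}{1+V}\le2V+2x_{1}^{4}-2x_{1}^{2}x_{2}^{2}\,,\\
L^{0}(x_{1}^{4})&=12x_{1}^{2}-4x_{1}^{4}-\frac{48x_{1}^{4}}{1+V}
\le12V-4x_{1}^{4}\,.
\end{align*}
Hence $Q\df V^{2}+4x_{1}^{2}x_{2}^{2}+2x_{1}^{4}$ satisfies $L^{0}Q\le48$ and
$Q\ge V^{2}$. Let $\tau_{R}$ be the exit time from $B_{R}$. Dynkin's formula,
applied to $V$ and to $Q$, gives
\begin{equation*}
0\le\Exp^{v}_{0}\int_{0}^{t\wedge\tau_{R}}\bigl(4-c_{v}(X_{s})\bigr)\,\D s
=\Exp^{v}_{0}\,V(X_{t\wedge\tau_{R}})
\le\bigl(\Exp^{v}_{0}\,Q(X_{t\wedge\tau_{R}})\bigr)^{1/2}\le\sqrt{48t}\,.
\end{equation*}
Let $R\to\infty$ in the integral, divide by $t$, and let $t\to\infty$. By (F2),
$\beta(v)=4$.

\emph{Step 3: the pair is not optimal.}
Choose $\Phi\in\Cc^{2}(\RR^{2})$ with
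\begin{equation*}
\Phi(x)=80\log\bigl(\abs{x}^{2}\bigr)-\sin4\theta\qquad
\text{for }\abs{x}\ge1\,.
\end{equation*}
This function is bounded below. For $x\ne0$ and any smooth $2\pi$-periodic $g$,
\begin{equation*}
\mathcal A\log\bigl(\abs{x}^{2}\bigr)
=-\frac{4x_{1}^{2}x_{2}^{2}}{\abs{x}^{4}}=\frac{\cos4\theta-1}{2}\,,\qquad
\mathcal A\,g(\theta)=\cos^{4}\!\theta\;g''(\theta)
-\tfrac14\sin4\theta\;g'(\theta)\,.
\end{equation*}
For $\abs{x}\ge1$ we have $10\,\partial_{\theta}\Phi=-40\cos4\theta$, and
therefore
\begin{align*}
(\mathcal A+10\,\partial_{\theta})\Phi
&=-40+16\cos^{4}\!\theta\,\sin4\theta+\sin4\theta\cos4\theta\le-23\,,\\
\mathcal B\Phi&=\frac{16\sin4\theta}{\abs{x}^{2}}
-\frac{1920}{1+\abs{x}^{2}}\le0\,.
\end{align*}
So $L^{1}\Phi+c(\cdot,1)\le2$ outside $B_{1}$, and $\Phi$ is a $4$-barrier for
$w\equiv1$. Since $V-\Phi$ is unbounded above, Remark~\ref{R-barrier} gives
$\varrho^{*}<4$.

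\emph{Step 4: higher dimensions.}
For $d=2+n$ with $n\ge1$, append an independent uncontrolled component
$\D Y_{t}=-Y_{t}\,\D t+\sqrt2\,\D W'_{t}$ in $\RR^{n}$. Put $N=24n$ and
$V_{1}(y)=12\log(1+\abs{y}^{2}/N)$, and add to the running cost the function
\begin{equation*}
c_{1}(y)\df1-\Delta V_{1}+y\cdot\nabla V_{1}
=\frac{25\abs{y}^{2}}{N+\abs{y}^{2}}
+\frac{48\abs{y}^{2}}{(N+\abs{y}^{2})^{2}}\,.
\end{equation*}
It is nonnegative and bounded, and it tends to $25$ at infinity, so $M^{*}$ is
still $24$. Its mean under the standard Gaussian law is $1$, by integration by
parts. Hence the average cost of each stable planar control increases by
exactly $1$. It follows that $(V(x)+V_{1}(y),5)$ is a solution pair, that its
unique selector $v\equiv0$ has $\beta(v)=5$, and that $\varrho^{*}<5$.
\end{IEEEproof}

\subsection{The one-dimensional case}

For the rest of this section $c$ is near-monotone. Fix $V^{*}$ as in (F3) and a
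selector $v^{*}$ of $(V^{*},\varrho^{*})$. By \eqref{E-order}, this pair is
compatible and all of its selectors are optimal. Only the uniqueness in (A) is
therefore at issue. Fix also $R,\varepsilon>0$ such that
$c(x,u)\ge\varrho^{*}+\varepsilon$ for $\abs{x}\ge R$ and all $u$. Then
\begin{equation}\label{E-eps}
L^{v^{*}}V^{*}\le-\varepsilon\qquad\text{on }B_{R}^{c}\,.
\end{equation}
The following lemma holds in every dimension.

\begin{lem}\label{L-growth}
Let $(V,\varrho)$ be a solution pair. If $V-\lambda V^{*}$ is bounded above for
some $\lambda>1$, then $\varrho=\varrho^{*}$ and $V-V^{*}$ is constant.
\end{lem}

\begin{IEEEproof}
The function $f\df(\lambda V^{*}-V)/(\lambda-1)$ is bounded below. Since
$L^{v^{*}}V+c_{v^{*}}\ge\varrho$,
\begin{equation*}
L^{v^{*}}f+c_{v^{*}}\le\varrho^{*}-\frac{\varrho-\varrho^{*}}{\lambda-1}\,.
\end{equation*}
Lemma~\ref{L-drift} and \eqref{E-order} then force $\varrho=\varrho^{*}$.

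For $\eta>1$ put $\Phi\df\eta V^{*}+\max_{\overline B_{R}}(V-\eta V^{*})$.
The set $\{\Phi<V\}$ lies in $B_{R}^{c}$, where
$L^{v^{*}}\Phi+c_{v^{*}}<\varrho^{*}$ by \eqref{E-eps}. No control costs less
than $\varrho^{*}$, so this set is empty by Lemma~\ref{L-switch}. Letting
$\eta\downarrow1$, we find that $V-V^{*}$ attains its global maximum in
$\overline B_{R}$. As $L^{v^{*}}(V-V^{*})\ge0$, the strong maximum principle
shows that $V-V^{*}$ is constant.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T-line}]
Let $(V,\varrho)$ be a solution pair with a selector $v$ such that
$\beta(v)=\varrho$. Put $C\df\sup c$, $\lambda\df2C/\varepsilon\ge2$ and
$F\df V-\lambda V^{*}$. By Lemma~\ref{L-growth} it suffices to bound $F$ above.

The function $V^{*}$ is nondecreasing on $[R,\infty)$. Indeed, let $R\le y<x$.
The process controlled by $v^{*}$ and started at $x$ hits $y$ a.s., by
recurrence. Until then $V^{*}(X_{t})$ is a local supermartingale bounded below,
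by \eqref{E-eps}. Fatou's lemma gives $V^{*}(y)\le V^{*}(x)$.

Consider a point $x\ge R$ with $F'(x)\ge0$. There $0\le\lambda(V^{*})'\le V'$,
so $\lambda(V^{*})'=sV'$ for some $s\in[0,1]$. Since $v$ is a selector,
$(b_{v}-b_{v^{*}})V'\le c_{v^{*}}-c_{v}$. At this point, therefore,
\begin{align}\label{E-line}
L^{v}(\lambda V^{*})+c_{v}
&=\lambda L^{v^{*}}V^{*}+s(b_{v}-b_{v^{*}})V'+c_{v}\nonumber\\
&\le-2C+s\,c_{v^{*}}+(1-s)\,c_{v}<0\le\varrho\,,
\end{align}
which implies $L^{v}F(x)>0$. In particular $F''>0$ at every zero of $F'$ in
$[R,\infty)$, so there is at most one such zero. Consequently, either $F$ is
decreasing for all large $x$, or \eqref{E-line} holds for all large $x$. The
reflected argument applies as $x\to-\infty$.

It follows that for a sufficiently large $m$, we have
$L^{v}(\lambda V^{*})+c_{v}<\varrho$ throughout $\{F>m\}$. If this set were
nonempty, Lemma~\ref{L-switch} with $w=v$ and $\Phi=\lambda V^{*}+m$ would give
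$\beta(v)<\varrho$. Hence $F\le m$.
\end{IEEEproof}

\subsection{The general case}

\begin{IEEEproof}[Proof of Theorem~\ref{T-char}]
(a) Remark~\ref{R-barrier} shows that (i) implies (ii). Taking $w=v$ and using
\eqref{E-order} shows that (iii) implies (i). Now assume (ii), and suppose that
a stable $w$ agrees with $v$ outside a ball and has $\beta(w)<\varrho$. The
function $\Phi$ in (F4) is then a $\varrho$-barrier for $v$. So
$f\df\Phi+(\Phi-V)$ is bounded below, and
\begin{equation*}
L^{w}f+c_{w}\le2\beta(w)-\varrho<\beta(w)\quad\text{a.e.}
\end{equation*}
This contradicts Lemma~\ref{L-drift}, and proves (iii).

(b) If $\varrho=\varrho^{*}$, the barrier condition holds by
Remark~\ref{R-barrier}. Conversely, $2V^{*}$ is a $\varrho$-barrier for $v^{*}$
by \eqref{E-order} and \eqref{E-eps}. The barrier condition thus makes
$V-2V^{*}$ bounded above, and Lemma~\ref{L-growth} gives $\varrho=\varrho^{*}$
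and $V=V^{*}+V(0)$. So $(V^{*},\varrho^{*})$ is the one solution pair with
$V(0)=0$ that satisfies the condition, and its selectors are optimal.
\end{IEEEproof}

\begin{rem}
The argument in \cite{Ara} freezes the control to $v$ outside $B_{R}$, and
shows that the optimal average cost $\varrho_{R}$ of the frozen problem equals
$\varrho$. This agrees with Theorem~\ref{T-char}\,(a). It then derives
$\varrho_{R}\to\varrho^{*}$ by exchanging the limit $R\to\infty$ with the
vanishing discount limit. The exchange is justified by Dini's theorem, applied
to a decreasing family of continuous functions of the discount rate
$\alpha\in[0,1]$. But Dini's theorem requires the limit function to be
continuous, and continuity at $\alpha=0$ is exactly what has to be proved. In
our planar example $\varrho_{R}=4$ for all $R$, while $\varrho^{*}<4$.
\end{rem}

\section{A Consequence for Policy Iteration}\label{S-PIA}

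Given $v_{k}$, policy iteration finds the solution $V_{k}\in\cS$ of
$L^{v_{k}}V_{k}+c_{v_{k}}=\beta(v_{k})$ with $V_{k}(0)=0$. It then chooses
$v_{k+1}$ to minimize $L^{u}V_{k}+c(\cdot,u)$ pointwise.

Start the planar example at $v_{0}\equiv0$. Then $\beta(v_{0})=4$ and
$V_{0}=\abs{x}^{2}$. (The solution is unique by elliptic regularity and
Theorem~\ref{T-char}\,(b), applied with $\Act=\{0\}$.) The only minimizer is
$v_{1}\equiv0$. The algorithm therefore has a suboptimal fixed point. Neither a
tie-breaking rule nor the transfinite continuation proposed in
\cite[Section~IV]{Ara} can leave it.

\section{Concluding Remarks}\label{S-concl}

For bounded near-monotone costs, a Lyapunov condition restores the test in any
dimension. Let $v$ be a selector of $(V,\varrho)$ with $\beta(v)=\varrho$.
Suppose that some nonnegative $\Lyap\in\Cc^{2}(\RR^{d})$ satisfies
$L^{u}\Lyap\le K$ for all $u$ and some constant $K$, and that
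$L^{v}\Lyap(x)\to-\infty$ as $\abs{x}\to\infty$. Then $\varrho=\varrho^{*}$.
Indeed, $\delta\Lyap$ is a $\varrho$-barrier for $v$ for each $\delta>0$. By
Theorem~\ref{T-char}\,(a), $f\df\delta\Lyap-V+2V^{*}$ is bounded below, and
\begin{equation*}
L^{v^{*}}f+c_{v^{*}}\le\delta K+2\varrho^{*}-\varrho\,.
\end{equation*}
If $\varrho>\varrho^{*}$, the right side is less than $\varrho^{*}$ for small
$\delta$, contrary to Lemma~\ref{L-drift}.

Finally, boundedness of $c$ cannot be dropped from Theorem~\ref{T-line}. Take
$d=1$, $a=1$, $\Act=[1,2]$, $b(x,u)=-(u+\sech x)\tanh x$, $V(x)=\cosh x-1$, and
\begin{equation*}
c(x,u)\df1-L^{u}V(x)=1-\sech x+\tanh^{2}x+(u-1)\sinh x\tanh x\,.
\end{equation*}
Then $c\ge0$, $M^{*}=2$, and every control is a selector of the solution pair
$(V,1)$. The constant control $u$ has an invariant density $\psi_{u}$
proportional to $(\sech x)^{u}\,\mathrm{e}^{\sech x}$, and
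$\psi_{u}L^{u}V=(\psi_{u}V')'$. Hence
\begin{equation*}
\beta(u)=1-2\lim_{x\to\infty}\psi_{u}(x)\sinh x\,.
\end{equation*}
So $\beta(2)=1>\beta(1)\ge\varrho^{*}$, and the pair is compatible but not
optimal.

\begin{thebibliography}{99}

\bibitem{Ara}
A.~Arapostathis, ``On the non-uniqueness of solutions to the average cost HJB
for controlled diffusions with near-monotone costs,'' arXiv:1309.6307, 2013.

\bibitem{AMV}
S.~V. Anulova, H.~Mai, and A.~Yu. Veretennikov, ``Yet again on iteration
improvement for averaged expected cost control for 1D ergodic diffusions,''
arXiv:1812.10665.

\bibitem{Morton}
R.~Morton, ``On the optimal control of stationary diffusion processes with
inaccessible boundaries and no discounting,'' \emph{J. Appl. Probab.}, vol.~8,
1971.

\bibitem{book}
A.~Arapostathis, V.~S. Borkar, and M.~K. Ghosh, \emph{Ergodic Control of
Diffusion Processes}. Cambridge University Press, 2011.

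\bibitem{Meyn}
S.~P. Meyn, ``The policy iteration algorithm for average reward Markov decision
processes with general state space,'' \emph{IEEE Trans. Automat. Control},
vol.~42, no.~12, pp.~1663--1680, 1997.

\bibitem{ABC}
A.~Arapostathis, A.~Biswas, and L.~Caffarelli, ``On uniqueness of solutions to
viscous HJB equations with a subquadratic nonlinearity in the gradient,''
arXiv:1906.11733.

\bibitem{GK}
I.~Gy\"ongy and N.~Krylov, ``Existence of strong solutions for It\^o's
stochastic equations via approximations,'' \emph{Probab. Theory Related
Fields}, vol.~105, no.~2, pp.~143--158, 1996.

\bibitem{Krylov}
N.~V. Krylov, \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{Khas}
R.~Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd~ed.
Springer, 2012.

\bibitem{RY}
D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd~ed.
Springer, 1999.

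\bibitem{BH}
P.~H. Baxendale and E.~M. Hennig, ``Stabilization of a linear system via
rotational control,'' \emph{Random Comput. Dynam.}, vol.~1, 1993.

\bibitem{CDI}
H.~Crauel, T.~Damm, and A.~Ilchmann, ``Stabilization of linear systems by
rotation,'' \emph{J. Differential Equations}, vol.~234, 2007.

\end{thebibliography}
\end{document}
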